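# Optimal Agnostic Learning under Favorable Bias

Claude

*Autonomous unpublished manuscript*

**Contents.** 1 Introduction. 2 Learning from Corrected Samples. 3 Lower Bounds. A Deviation Bounds. Bibliography.

# Chapter 1. Introduction

*We ask whether correcting noisy labels can make learning harder, and outline the answer.*

## 1.1 Favorable Bias

The active learners Agnostic CAL and Oracular CAL [DHM07, Hsu10] fill in the labels they do not query. With high probability, each filled-in label is the prediction of the best hypothesis $h^*$. They therefore produce an iid sample in which a data-dependent subset of the labels has been overwritten by $h^*$. In one variant [Hsu10, Section 5.2.4], whether a label is overwritten even depends on examples that arrive later.

Hsu calls this bias *favorable*, because it can only improve the empirical standing of $h^*$ against any competitor [Hsu10, Lemma 5.2]. Empirical risk minimization (ERM) therefore keeps its usual guarantee. For a class of VC dimension $d$, with $n$ examples, $\nu:=\operatorname{err}(h^*)$ and constant confidence, its excess error is

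$$O\left(\sqrt{\frac{\nu d\log(e/\nu)}{n}}+\frac{d\log(n/d)}{n}\right).\tag{1.1}$$

ERM is now known to be suboptimal. On unaltered samples, the minimax excess error at confidence $1-\delta$ has order

$$\sqrt{\frac{\nu\,(d+\log(1/\delta))}{n}}+\frac{d+\log(1/\delta)}{n}.\tag{1.2}$$

Is the bias harmless to the best learner, or only to ERM? That is, can (1.2) still be attained after a "helper" inspects the whole sample and corrects whichever labels it likes?

## 1.2 A Motivating Example

Let $h^*$ predict $-1$ everywhere and err on a circle of mass $\nu$. It has $M$ rivals. Each rival repairs its own half of the circle, but errs on a private point of mass $\nu/2+\epsilon$. If $\epsilon$ is a small multiple of $\sqrt{\nu\log(M)/n}$, then some private point is sampled rarely enough for its owner to beat $h^*$ empirically.

On an unaltered sample, a learner can escape this trap. All the rivals look about equally good, and a vote among them discards the private points. Now let the helper correct every noisy label outside the lucky rival's half of the circle. The other rivals become visibly worse. The data look like an honest sample from a distribution under which the lucky rival is the best hypothesis. The noise that was removed had been useful evidence.

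## 1.3 Literature Review

Inferred labels go back to [CAL94], and favorable bias is also used in the analysis of [HAH+15]. To our knowledge, the best previous guarantee under arbitrary data-dependent corrections is (1.1). It follows from Hsu's lemma and standard deviation bounds [BBL05].

Without corrections, the lower bound (1.2) goes back to [DGL96]. Hanneke [Han16], building on Simon [Sim15], matched it for $\nu=0$. Rawal and Zhivotovskiy [RZ26], following [AHLZ24], showed that a majority of three consistent hypotheses does so too. For $\nu>0$, Hanneke, Larsen, and Zhivotovskiy [HLZ24] showed that proper learners must pay the factor $\sqrt{\log(1/\nu)}$, and gave an improper learner with the optimal leading term. Mathiasen, Qian, and Zhivotovskiy [MQZ26] attained (1.2) in full. Their leave-one-out analysis needs an exchangeable sample, which a helper need not leave behind.

Helpful changes to random data are the subject of semi-random models [FK01], where they can make a problem strictly harder [MPW16]. Larsen, Pabbaraju, and Shetty [LPS26] show that adaptively *inserting* correctly labeled examples breaks the known optimal realizable learners, while ERM keeps its bound (see also [Joh26]). Our helper changes only labels, and does nothing in the realizable case. It is closer to the adversary of Sloan [Slo88], who may decline to apply random label flips. Here the underlying noise is arbitrary and the helper sees the whole sample. The general reduction from adaptive to oblivious adversaries [BV25] increases the sample size polynomially, so it cannot give (1.2).

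## 1.4 Summary of Contributions

In Chapter 2, we show that favorable bias costs only a constant factor. We give a deterministic learner that, with probability $1-\delta$, attains (1.2) *simultaneously on all corrections of the sample* (Theorem 2.1). It needs to know $d$, but not $\nu$, $\delta$, or which labels were changed. The rate of [MQZ26] is the special case in which nothing is corrected.

In Chapter 3, we prove two complementary lower bounds.

1. Corrections do hurt learners that only combine hypotheses of nearly minimal training error. In a regime where such learners can attain (1.2) on unaltered samples, a helper forces all of them back to the ERM rate (Theorem 3.1).
2. The bias must be exactly favorable. Every learner that is optimal on noiseless data can be made to lose a factor $\log n$ by a constant number of *wrong* labels (Theorem 3.2).

## 1.5 Learning Framework

Let $\mathcal D$ be a distribution on $\mathcal X\times\{\pm1\}$, and let $\operatorname{err}(f):=\Pr(f(X)\ne Y)$. Let $\mathcal H$ be a class of VC dimension at most $d$, where $d\ge1$. We take $\mathcal H$ countable to avoid questions of measurability. Fix $h^*\in\mathcal H$ before the sample is drawn, and let $\nu:=\operatorname{err}(h^*)$. The main case is that $h^*$ minimizes the error, but Chapter 2 does not need this.

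An example $(x,y)$ is *noisy* if $y\neq h^*(x)$, and *clean* otherwise. Let $Z=((X_i,Y_i))_{i\le n}$ be an iid sample from $\mathcal D$.

**Definition 1.1.** A *correction* of $Z$ is any sequence $\tilde Z=((X_i,\tilde Y_i))_{i\le n}$ with $\tilde Y_i\in\{Y_i,h^*(X_i)\}$ for all $i$.

We use the subroutine of [DHM07, Hsu10]. Among the members of a class $\mathcal F$ that are consistent with $S$, $\mathrm{LEARN}_{\mathcal F}(S,T)$ returns one with the fewest errors on $T$. It returns $\perp$ if there is none. Ties are broken by a fixed enumeration of $\mathcal F$.

We write $a\lesssim b$ for $a=O(b)$. All implied constants are universal.

# Chapter 2. Learning from Corrected Samples

*We give a learner that attains the optimal rate on every correction of an iid sample.*

## 2.1 Introduction

A sample with $k$ noisy examples has $2^k$ corrections, which is too many for a union bound. However, corrections can steer a call to $\mathrm{LEARN}$ to only $(ek/d)^{O(d)}$ different outputs. We use this fact to replace the logarithms in (1.1) by powers of $\log(ek/d)$.

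To remove what remains, we try to improve the ERM hypothesis by a majority vote of three hypotheses. If some vote is substantially better, the improvement pays for the logarithms. If none is, the mistakes of ERM on clean examples must lie mostly in a few fixed regions of small mass. In those regions no logarithm arises.

## 2.2 Algorithm

Let $\mathcal M\supseteq\mathcal H$ be the class of majority votes of three members of $\mathcal H$. After discarding at most five examples, assume $n=6m$. Split $Z$ into consecutive blocks $T_1,\dots,T_6$ of size $m$, and let $T$ be the concatenation of $T_4,T_5,T_6$. Tildes denote corrected versions. Let $\tilde L(f)$ be the *number* of errors of $f$ on $\tilde T$.

> **Algorithm 2.1 (Vote and Veto)**
>
> Input: corrected blocks $\tilde T_1,\dots,\tilde T_6$.
>
> 1. *Pilot.* Let $g_i:=\mathrm{LEARN}_{\mathcal H}(\emptyset,\tilde T_i)$ for $i=1,2,3$, and let $g:=\operatorname{Maj}(g_1,g_2,g_3)$.
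> 2. *Vote.* Let $\hat h:=\mathrm{LEARN}_{\mathcal H}(\emptyset,\tilde T)$, $\hat v:=\mathrm{LEARN}_{\mathcal M}(\emptyset,\tilde T)$, and $t:=\tilde L(\hat h)^{3/4}d^{1/4}$.
>
>    (a) If $\tilde L(\hat v)<\tilde L(\hat h)-t$, let $w:=\hat v$.
>
>    (b) Otherwise, let $w:=\hat h$.
> 3. *Veto.* Let $S$ be the examples of $\tilde T$ on which $w$ is right and $g$ is wrong. Let $w_i:=\mathrm{LEARN}_{\mathcal M}(S,\tilde T_i)$ for $i=4,5,6$.
>
> Return: the classifier $f$ with $f(x)=-g(x)$ if $w,w_4,w_5,w_6$ all predict $-g(x)$, and $f(x)=g(x)$ otherwise.

The calls in Step 3 succeed because $w$ is consistent with $S$. The output is a fixed Boolean function of fifteen members of $\mathcal H$. By Sauer's lemma [Sau72], it lies in a fixed class $\mathcal F$ of VC dimension $O(d)$. The class $\mathcal M$ also has VC dimension $O(d)$.

## 2.3 Costs and Gains

Let $N\subseteq\mathcal X\times\{\pm1\}$ be the set of noisy pairs. The *cost* and *gain* regions of a classifier $\phi$ are

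$$C_\phi:=\{(x,y):y=h^*(x)\ne\phi(x)\},\qquad G_\phi:=\{(x,y):y=\phi(x)\ne h^*(x)\}\subseteq N.$$

For a set $A$, let $\#A$ count the examples of $T$ that lie in $A$, using their *original* labels. Let $\#_iA$ be the same count for $T_i$, and let $\mu(A):=3m\,\mathcal D(A)$. Then

$$3m(\operatorname{err}(\phi)-\nu)=\mu(C_\phi)-\mu(G_\phi),\qquad \#C_\phi-\#G_\phi\le\tilde L(\phi)-\tilde L(h^*).\tag{2.1}$$

The inequality is Hsu's lemma. It holds because clean examples are unchanged, and $\phi$ can beat $h^*$ on a corrected example only if the original example lies in $G_\phi$.

The analysis uses the quantities

$$u:=d+\ln\tfrac1\delta,\quad k:=\lceil 2n\nu+2u\rceil,\quad \gamma:=\sqrt{ku},\quad \lambda:=\ln\tfrac{ek}{d},\quad \ell:=d\lambda^2+u.$$

Our goal is $3m(\operatorname{err}(f)-\nu)\lesssim\gamma$. Note that

$$d\le u\le\gamma\le k,\qquad \ln k\le d\lambda\le k,\qquad d\lambda^3\lesssim\sqrt{kd}\le\gamma,\qquad \ell\lesssim\gamma.\tag{2.2}$$

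Call an event *likely* if it has probability $1-O(e^{-u})$. By Bernstein's inequality, it is likely that $Z$ has at most $k$ noisy examples. We call this event $E_0$.

**Lemma 2.1.** *For every correction, $f$ is right on each example of $\tilde T$ on which $w$ is right. Hence every example of $T$ in $C_f$ lies in $C_w$. On $E_0$,*

$$\#C_f\le\tilde L(f)\le\tilde L(w)\le\tilde L(\hat h)\le\tilde L(h^*)\le k.$$

*Proof.* Suppose $w$ is right on $(x,\tilde y)$. If $g$ is also right, then $w(x)=g(x)$, so $f(x)=g(x)$. Otherwise $(x,\tilde y)\in S$, so $w,w_4,w_5,w_6$ all predict $\tilde y=-g(x)$. The other claims follow from Step 2 and the fact that clean examples are unchanged. □

## 2.4 Deviation Bounds for Corrected Samples

We use two tools for iid samples, both proved in Appendix A. Lemma A.1 bounds deviations inside a region of small mass. Lemma A.2 bounds the overlap of two sets that contain few points of two independent samples.

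### 2.4.1 Corrections Have Few Effects

**Lemma 2.2.** *Let $\mathcal F'$ have VC dimension at most $d'$, let $B$ be a labeled sample, and let $\Pi\subseteq\mathcal X$ have at most $p$ points, where $p\ge d'$. Let $S'$ range over labeled sets with inputs in $\Pi$. Let $B'$ range over samples obtained from $B$ by changing labels at inputs in $\Pi$. Then $\mathrm{LEARN}_{\mathcal F'}(S',B')$ takes at most $(ep/d')^{d'}$ values other than $\perp$.*

*Proof.* Suppose the outputs of two calls agree on $\Pi$. Then each satisfies the constraints of both calls. The difference between their error counts is also the same in both calls. Both calls therefore rank them in the same order, so they are equal. Now apply Sauer's lemma to $\Pi$. □

**Lemma 2.3.** *Let $\mathcal G$ be the set of pilots $g$ arising from all corrections of $T_1,T_2,T_3$. It is likely that $\ln|\mathcal G|\le3d\lambda$ and that $\mu(C_g)\lesssim k$ for all $g\in\mathcal G$.*

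*Proof.* If $T_i$ has at most $k$ noisy examples, let $\Lambda_i$ list the possible values of $g_i$. Otherwise let $\Lambda_i$ be empty. By Lemma 2.2, $|\Lambda_i|\le e^{d\lambda}\le e^k$. Each $g_i\in\Lambda_i$ does at least as well as $h^*$ on some correction of $T_i$, so $\#_iC_{g_i}\le k$.

The three lists are determined by independent blocks. By Lemma A.2 with $q=k$, it is likely that $\mu(C_{g_i}\cap C_{g_j})\lesssim k$ for all members of distinct lists. The set $C_g$ is a union of three such intersections. □

### 2.4.2 A Coarse Bound

The next lemma is the purpose of the veto step. Its logarithms involve $k/d$ rather than $n/d$.

**Lemma 2.4.** *Let $\mathcal R$ be a fixed family of sets with $\ln|\mathcal R|\lesssim\ell$. It is likely that, for every correction and every $R\in\mathcal R$,*

$$\mu(C_f\setminus R)\le\#(C_f\setminus R)+O\left(\sqrt{\#(C_f\setminus R)\cdot\ell}+\ell\right).$$

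*Proof.* Condition on blocks $T_1,T_2,T_3$ that satisfy Lemma 2.3. Let $s:=u+\ln|\mathcal G|$, so $s\lesssim\ell\lesssim k$. Fix $g\in\mathcal G$. We show that, outside an event of probability $O(e^{-s})$, the bound holds on $E_0$ for all corrections with pilot $g$. A union bound over $\mathcal G$ then proves the lemma.

*Lists.* Let $W:=N\cup C_g$. Since $\mu(W)\lesssim k$, there is $k'=O(k)$ such that $\#W\le k'$ except with probability $e^{-s}$. Let $\Pi$ be the set of inputs of the examples of $T$ in $W$.

For $i=4,5,6$, form the list of Lemma 2.2 for $\mathcal M$, $T_i$ and $\Pi$. Let $\Lambda_i$ consist of its members $v$ with $\#_iC_v\le k$. If $\#W>k'$, let $\Lambda_i$ be empty instead. Then $|\Lambda_i|\le e^{O(d\lambda)}$.

Every example of $S$ comes from an original example in $W$, and so does every changed label. On $E_0$, the hypothesis $w_i$ makes at most $\tilde L(w)\le k$ errors on $\tilde T_i$. So if $E_0$ holds and $\#W\le k'$, then $w_i\in\Lambda_i$ for every correction with pilot $g$.

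*Overlaps.* Generate each example of $T$ from three independent ingredients: a draw from $\mathcal D(\cdot\mid W)$, a draw from $\mathcal D(\cdot\mid W^c)$, and a coin of bias $\mathcal D(W)$ that selects between them. (If $\mathcal D(W)=0$, omit the first draw. If $\mathcal D(W)=1$, then (2.3) below is trivial.)

Condition on all coins and all draws from $W$. Then $\Lambda_i$ is determined by the $m$ draws from $W^c$ that belong to block $i$. For $v\in\Lambda_i$, the set $C_v$ contains at most $k+k'$ of these draws. Apply Lemma A.2 to $\mathcal D(\cdot\mid W^c)$, with $q$ a large constant multiple of $k$. Except with probability $O(e^{-s})$,

$$K_{v,v'}:=(C_v\cap C_{v'})\setminus W\quad\text{satisfies}\quad\mu(K_{v,v'})\lesssim k\tag{2.3}$$

for all $v,v'$ from distinct lists.

*Deviations.* Drop the conditioning of the last step. Fix $i\in\{4,5,6\}$, and condition instead on the other two blocks $T_j,T_{j'}$. The lists $\Lambda_j,\Lambda_{j'}$ depend on $T_i$ only through its examples in $W$. So Lemma A.1 applies to the sample $T_i$, the family $\{C_\phi:\phi\in\mathcal F\}$, and each region $K_{v,v'}\setminus R$, where $v,v'$ are specified by their positions in these two lists. It also applies to each fixed region $C_g\setminus R$.

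Use it for all these regions and all $a\in\{1,\dots,k\}$. This makes $e^{O(\ell)}$ applications, so a confidence parameter $O(\ell)$ gives total failure probability $O(e^{-s})$. By (2.3) and Lemma 2.3, each application has $\Gamma\lesssim\ell$.

The output overrules $g$ only where both $w_j$ and $w_{j'}$ disagree with $g$. Thus $C_f$ is contained in the disjoint union of $C_g$ and $K_{w_j,w_{j'}}$. Taking $a=\max\{1,\#(C_f\setminus R)\}\le k$ in these two regions gives

$$m\,\mathcal D(C_f\setminus R)\le\#_i(C_f\setminus R)+O(\sqrt{a\ell}+\ell).$$

Sum over $i=4,5,6$. □

### 2.4.3 A Sharp Bound When No Vote Helps

Let $\tau:=k^{3/4}d^{1/4}$, so that $t\le\tau$ on $E_0$. Let $a_j:=4^{-j}k$, and let $J$ be the least $j\ge1$ with $a_j\le\tau+\gamma$. Since $d\le\tau+\gamma\le2k$, we have $J\lesssim\lambda$ and

$$\tau+\gamma\le8a_j\qquad(1\le j\le J).\tag{2.4}$$

We first construct the fixed regions mentioned in Section 2.1.

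**Lemma 2.5.** *There are fixed families of sets $\mathcal K_1,\dots,\mathcal K_J$, with $\ln|\mathcal K_j|\lesssim dj$, for which the following is likely. For every $h\in\mathcal H$ with $\#C_h\le k$ and every $j\le J$, there are $b,b'\in\mathcal H$ with*

$$C_b\cap C_{b'}\in\mathcal K_j,\qquad\mu(C_b\cap C_{b'})\lesssim k,\qquad\#(G_h\setminus G_b)+\#(G_h\setminus G_{b'})\lesssim a_j.$$

*Proof.* By Haussler's bound [Hau95], an $\varepsilon$-separated subset of $\mathcal H$, under any input distribution, has at most $e(d+1)(2e/\varepsilon)^d$ members. Apply this to the marginal of $\mathcal D(\cdot\mid N)$ with $\varepsilon=4^{-j}/2$. Since $\mu(N)\le k$, we obtain a partition of $\mathcal H$ into $e^{O(dj)}$ cells, with $\mu(G_h\triangle G_{h'})\le a_j$ inside each cell. If $\nu=0$, use a single cell.

In each cell, choose $b,b'$ so that $\mu(C_b\cap C_{b'})$ is within $1$ of its infimum over pairs from the cell. Put $C_b\cap C_{b'}$ in $\mathcal K_j$. For a given $h$ and $j$, we use the pair chosen in the cell of $h$.

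Apply Lemma A.1 to $T$, with region $N$, $a=k$, and the family $\{G_h\setminus G_b:h,b\in\mathcal H\}$, which has VC dimension $O(d)$. It is likely that $\#(G_h\setminus G_b)\le\mu(G_h\setminus G_b)+O(\gamma)$ for all $h,b$. With (2.4), this gives the third claim.

For the second claim, let $q$ be a large constant multiple of $k$, and let $c_1$ be the constant of Lemma A.2. Call a cell *heavy* if its chosen pair has $\mu(C_b\cap C_{b'})>c_1q+1$. Let $p$ be the probability that a given heavy cell contains some $h$ with $\#C_h\le k$.

Draw two independent copies of $T$. For each copy, select the first such $h$ if there is one. With probability $p^2$ both selections succeed, and then the two cost regions overlap in $\mu$-measure more than $c_1q$. So $p^2\le e^{-q}$ by Lemma A.2.

There are $e^{O(dJ)}=e^{O(k)}$ cells in all. If $q/k$ is large enough, it is therefore likely that no heavy cell contains such an $h$. □

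**Lemma 2.6.** *It is likely that $\mu(C_f)\le\#C_f+O(\gamma)$ for every correction on which Step 2(b) is taken.*

*Proof.* Assume $E_0$ and the event of Lemma 2.5. Take any $b\in\mathcal H$, however large its training error, and let $v:=\operatorname{Maj}(\hat h,h^*,b)\in\mathcal M$. This vote differs from $\hat h$ exactly where $h^*=b\ne\hat h$. There it repairs the clean examples, which are those in $C_{\hat h}\setminus C_b$. It can lose only the noisy ones, which are those in $G_{\hat h}\setminus G_b$. Step 2(b) implies $\tilde L(v)\ge\tilde L(\hat h)-t$. Hence

$$\#(C_{\hat h}\setminus C_b)\le\#(G_{\hat h}\setminus G_b)+\tau\qquad\text{for all }b\in\mathcal H.\tag{2.5}$$

This inequality involves only the original labels.

Since $\#C_{\hat h}\le\tilde L(\hat h)\le k$, Lemma 2.5 applies to $\hat h$. For each $j$, it gives a set $K_j=C_b\cap C_{b'}\in\mathcal K_j$ with $\mu(K_j)\lesssim k$. Use (2.5) for both $b$ and $b'$. Together with Lemma 2.1 and (2.4), this yields

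$$\#(C_f\setminus K_j)\le\#(C_{\hat h}\setminus K_j)\lesssim a_j.\tag{2.6}$$

Let $R:=K_1\cup\dots\cup K_J$, and split it into the pieces $P_j:=K_j\setminus(K_1\cup\dots\cup K_{j-1})$.

*Inside $R$.* We have $\#(C_f\cap P_j)\lesssim a_j$. For $j\ge2$ this is (2.6) at level $j-1$, and for $j=1$ it follows from $\#C_f\le k$. The piece $P_j$ belongs to a fixed family of $e^{O(dj^2)}$ sets.

Apply Lemma A.1 to $T$ and each set in this family, with $a$ a constant multiple of $a_j$ and $s=u+O(dj^2)$. The failure probabilities, summed over the family and over $j$, total $O(e^{-u})$. For $P_j$ itself, $\mu(P_j)/a_j\lesssim4^j$, so $\Gamma\lesssim dj^2+u\lesssim\ell\lesssim a_j$. Therefore

$$\mu(C_f\cap R)-\#(C_f\cap R)\lesssim\sum_{j=1}^J\sqrt{4^{-j}k\,(dj^2+u)}\lesssim\gamma.$$

*Outside $R$.* The set $R$ belongs to a fixed family of $e^{O(dJ^2)}=e^{O(\ell)}$ sets. By (2.6), $\#(C_f\setminus R)\lesssim a_J\le\tau+\gamma$. So Lemma 2.4 gives

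$$\mu(C_f\setminus R)-\#(C_f\setminus R)\lesssim\sqrt{(\tau+\gamma)(d\lambda^2+u)}+\ell.$$

We have $(\tau+\gamma)u\le2\gamma^2$, and $\gamma d\lambda^2\lesssim\gamma^2$ by (2.2). Also $\tau d\lambda^2\lesssim kd\le\gamma^2$, because $\lambda^2\lesssim(k/d)^{1/4}$. The right-hand side is therefore $O(\gamma)$. □

## 2.5 Correctness Analysis

**Theorem 2.1.** *There is a universal constant $c$ such that the following holds for all $\mathcal H$, $\mathcal D$, $h^*\in\mathcal H$, $n\ge6$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over $Z$, for every correction $\tilde Z$ of $Z$, Algorithm 2.1 returns $f$ with*

$$\operatorname{err}(f)\le\nu+c\left(\sqrt{\frac{\nu\,(d+\ln(1/\delta))}{n}}+\frac{d+\ln(1/\delta)}{n}\right).$$

*Proof.* Assume $E_0$, the event of Lemma 2.6, and the event of Lemma 2.4 for $\mathcal R=\{\emptyset\}$. By Lemma A.1 with region $N$ and $a=k$, it is also likely that $\mu(G_\phi)\ge\#G_\phi-O(\gamma)$ for all $\phi\in\mathcal F$. Then (2.1) and Lemma 2.1 give, for every correction,

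$$3m(\operatorname{err}(f)-\nu)\le\big(\mu(C_f)-\#C_f\big)-\big(\tilde L(\hat h)-\tilde L(w)\big)+O(\gamma).\tag{2.7}$$

If Step 2(b) is taken, the right-hand side is $O(\gamma)$ by Lemma 2.6.

If Step 2(a) is taken, the second bracket exceeds $t$. Let $L:=\tilde L(\hat h)\ge\#C_f$. By Lemma 2.4 and (2.2), the first bracket is at most $c'\lambda\sqrt{Ld}+O(\gamma)$ for a constant $c'$. If $L\ge(c'\lambda)^4d$, then $c'\lambda\sqrt{Ld}\le L^{3/4}d^{1/4}=t$. Otherwise $c'\lambda\sqrt{Ld}\le(c'\lambda)^3d\lesssim\gamma$. In both cases the right-hand side of (2.7) is at most $O(\gamma)$.

Finally, $\gamma\lesssim\sqrt{n\nu u}+u$, and the total failure probability is $O(\delta)$. Dividing $\delta$ by a constant completes the proof. □

Since $Z$ is a correction of itself, the lower bound (1.2) for unaltered samples applies. The minimax rates with and without favorable bias therefore agree up to a universal constant.

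**Corollary 2.1.** *Let $h^*$ minimize the error. Run Agnostic CAL or Oracular CAL on $n$ inputs with confidence parameter $\delta$, and pass the resulting labeled sample to Algorithm 2.1 in order of arrival. With probability at least $1-2\delta$, the bound of Theorem 2.1 holds. No further labels are queried.*

*Proof.* With probability at least $1-\delta$, every label these algorithms synthesize agrees with $h^*$ [Hsu10, Lemmas 4.3–4.4, 5.1 and 5.3]. Their sample is then a correction of $Z$. □

## 2.6 Discussion

The corollary uses nothing about the query rule except that the inferred labels agree with a fixed $h^*$. The rule may inspect the whole pool, and it may go back and overwrite labels it has already queried.

Algorithm 2.1 makes eight calls to $\mathrm{LEARN}$, four of them over $\mathcal M$. We do not know whether polynomially many calls over $\mathcal H$ alone would suffice.

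## 2.7 Bibliographic Notes

The pilot is the majority-of-three rule of [AHLZ24], and Lemma A.2 is derived from the moment bound of [RZ26]. The idea that an improper learner can profit from good hypotheses that are far apart appears in [Aud07, BZ21, HLZ24]. Step 2 is in that spirit. The difference is that the witnesses $b$ in (2.5) need not look good on the sample the learner sees.

# Chapter 3. Lower Bounds

*We show that corrections defeat learners that use only near-minimizers, and that a few wrong labels defeat every optimal learner.*

## 3.1 Introduction

Both lower bounds search the sample for points that happen to be rare, and then make the labels suggest that those points really have small mass. We justify this by a standard second-moment calculation.

Let $M\ge\max\{d^2,M_0\}$ be a power of two, where $M_0$ is a large universal constant. Let $\mathcal C$ be the Reed–Solomon code of length $d$ and dimension $\lceil d/2\rceil$ over the field with $M$ elements. Name the field elements $0,\dots,M-1$ arbitrarily. Distinct codewords differ in more than $d/2$ coordinates.

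**Lemma 3.1.** *Let $P_0$ be a discrete distribution with mass $\pi>0$ on each of $dM$ points $x_{r,j}$ ($1\le r\le d$, $0\le j<M$), and mass at least $1/2$ on another point $o$. For $a\in\mathcal C$, obtain $P_a$ by moving mass $\eta\in[0,\pi]$ from each $x_{r,a_r}$ to $o$. In the* planted law *of $(a,U)$, the word $a$ is uniform on $\mathcal C$ and $U\sim P_a^n$.*

*If $n\eta^2/\pi\le(\ln M)/4$, then a randomized rule can choose $a$ after seeing $U\sim P_0^n$ so that the law of $(a,U)$ is within total variation $1/20$ of the planted law.*

*Proof.* Let $\bar P$ be the planted law of $U$. Let $I$ be the number of coordinates in which two independent uniform codewords agree. Then

$$1+\chi^2(\bar P\,\|\,P_0^n)=\mathbb E\left(1+\frac{I\eta^2}{\pi}+\frac{d^2\eta^2}{P_0(o)}\right)^n\le e^{2nd^2\eta^2}\,\mathbb E\,M^{I/4}.$$

Since $dM\pi\le1/2$, we have $2nd^2\eta^2\le(\ln M)/(4\sqrt M)$. The two words agree on a given set $A$ of coordinates with probability $M^{-\min\{|A|,\lceil d/2\rceil\}}$. Thus

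$$\mathbb E\,M^{I/4}=\sum_A(M^{1/4}-1)^{|A|}M^{-\min\{|A|,\lceil d/2\rceil\}}\le(1+M^{-3/4})^d+M^{-d/4}\le e^{M^{-1/4}}+M^{-1/4}.$$

For large $M_0$, the laws $\bar P$ and $P_0^n$ are therefore within total variation $1/20$. The rule draws $a$ from its planted conditional law given $U$. □

## 3.2 Combining Near-Minimizers

**Definition 3.1.** A hypothesis in $\mathcal H$ is *$\rho$-admissible* for a sample if its number of errors is at most $1+\rho$ times the minimum over $\mathcal H$. A learner is *$\rho$-selective* if its output always has the form $x\mapsto\Phi(h_1(x),\dots,h_p(x))$, where each $h_i$ is $\rho$-admissible for the sample it received. The number $p$, the Boolean function $\Phi$ and the $h_i$ may depend on the sample and on random coins.

**Theorem 3.1.** *Let $d$ and $M$ be as above, and set $\rho:=1/M$, $\nu_0:=1/(4M)$ and $n:=4dM^4$. Consider classes of VC dimension at most $3d$, and distributions whose best hypothesis $h^*$ has error $\nu\le\nu_0$.*

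*(a) For every such class, some $\rho$-selective learner has excess error $O(\sqrt{\nu_0d/n})$ on unaltered samples, with probability at least $0.9$ under every such distribution.*

*(b) There is such a class for which every $\rho$-selective learner, under some such distribution and some helper, has excess error at least*

$$\epsilon:=\sqrt{\frac{\nu_0d\ln M}{32n}}=\Omega\left(\sqrt{\frac{\nu_0d\log(1/\nu_0)}{n}}\right)$$

*with probability at least $0.4$.*

*Proof.* Let $\beta:=d\ln(n/d)/n=O(M^{-4}\ln M)$. We use the normalized deviation bounds of [VC71]. With probability at least $0.99$, the error rates of every $h$ on an iid sample and on its first half are within $O(\sqrt{\beta\operatorname{err}(h)}+\beta)$ of $\operatorname{err}(h)$. If $\nu\ge\nu_0/\sqrt M$, this implies that

$$\text{all these error rates are accurate to a factor }1\pm O(M^{-5/4}\sqrt{\ln M})=1\pm o(\rho).\tag{3.1}$$

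(a) Let $V$ be the set of hypotheses that are $(\rho/2)$-admissible for the first half. Run Algorithm 2.1 with class $V$ on the second half. Return its output if all its constituent hypotheses are $\rho$-admissible for the whole sample. Otherwise return an ERM hypothesis for the whole sample. This learner is $\rho$-selective.

Suppose $\nu\ge\nu_0/\sqrt M$. By (3.1), $h^*\in V$ and all of $V$ is $\rho$-admissible. Theorem 2.1 gives the claim.

Suppose instead $\nu<\nu_0/\sqrt M$. Then ERM, on the first half or on the whole sample, has excess error $O(M^{-11/4}\sqrt{\ln M})$. This is smaller than $\sqrt{\nu_0d/n}=M^{-5/2}/4$. So the fallback is accurate enough. So is the output of Algorithm 2.1, by Theorem 2.1 with the first-half ERM hypothesis in place of $h^*$.

(b) The domain consists of $o$ and the points $x_{r,j},z_{r,j}$ for $1\le r\le d$ and $0\le j<M$. The class consists of $h_\circ\equiv-1$ and, for each $a\in\mathcal C$, the hypothesis $h_a$ that is positive exactly on

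$$B_a:=\{x_{r,a_r}:r\le d\}\cup\{z_{r,j}:r\le d,\ (j-a_r)\bmod M<M/2\}.$$

For each $r$, the class has VC dimension at most $3$ on the points with first index $r$. Indeed, the traces on the $z$ points are circular arcs, and being positive on an $x$ point determines the trace. The total VC dimension is therefore at most $3d$.

Let $P_0$ put mass $\nu_0/(dM)$ on each $z_{r,j}$, mass $\pi:=(\nu_0/2+\epsilon)/d$ on each $x_{r,j}$, and the rest on $o$. Let $\eta:=2\epsilon/d$. For large $M_0$ we have $\epsilon\le\nu_0/4$. Hence $P_0(o)\ge1/2$, $\eta\le\pi$, and $n\eta^2/\pi\le8n\epsilon^2/(d\nu_0)=(\ln M)/4$. So Lemma 3.1 applies. We use two kinds of distribution.

- $\mathcal D_\circ$ has marginal $P_0$, and exactly the $z$ points are labeled $+1$. Here $h^*=h_\circ$ has error $\nu_0$, and every $h_a$ has error $\nu_0+\epsilon$.
- $\mathcal D_a$ has marginal $P_a$, and exactly the $z$ points of $B_a$ are labeled $+1$. Here $h^*=h_a$ has error $\nu_0/2-\epsilon$, and $h_\circ$ has error $\nu_0/2$.

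Under $\mathcal D_a$, any $h_b$ with $b\ne a$ errs on at least two $z$ points in each coordinate where $b$ differs from $a$. Its error on the $x$ points is at least that of $h_a$. Thus

$$\operatorname{err}(h_b)\ge\operatorname{err}(h_a)+\nu_0/M\ge(1+2\rho)\operatorname{err}(h_a).$$

By (3.1), with probability at least $0.99$ only $h_\circ$ and $h_a$ can be $\rho$-admissible. The output $f$ of a selective learner is then constant on $B_a$ and constant off $B_a$.

Draw $a$ uniformly, and draw an unaltered sample from $\mathcal D_a$. One of the following events has probability at least $0.49$.

1. *The output is $-1$ on $B_a$.* Its error under $\mathcal D_a$ is then at least $\nu_0/2$, an excess of $\epsilon$. Some fixed $a$ proves the claim.
2. *The output is $h_a$ or the constant $+1$.* In this case, take $\mathcal D_\circ$ as the distribution. The helper chooses $a$ by Lemma 3.1, and corrects every $z$ point outside $B_a$. The resulting word and labeled sample are within total variation $1/20$ of the experiment above. So with probability at least $0.44$, the output is some $h_a$ or the constant $+1$. Each of these has error at least $\nu_0+\epsilon$ under $\mathcal D_\circ$. □

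## 3.3 A Few Wrong Labels

**Theorem 3.2.** *Let $\mathcal H$ consist of the classifiers on $\mathbb N$ that are positive on at most one point. Let $K\ge1$, and let $n$ be sufficiently large in terms of $K$. Suppose that a learner, on every realizable distribution, has error at most $K/n$ with probability at least $0.9$.*

*Then there are a realizable distribution and a rule that inspects the sample and flips at most $40K$ labels, under which the learner has error at least $(\ln n)/(8n)$ with probability at least $0.8$.*

*Proof.* Use Lemma 3.1 with $d=1$, $M\in[\sqrt n,2\sqrt n)$, $\pi:=(\ln M)/(4n)$ and $\eta:=\pi-2K/n$. All remaining mass is on $o$.

Under the planted law, label only $x_{1,a}$ positive. This point has mass $2K/n$, so the learner predicts $+1$ on it with probability at least $0.9$. By Markov's inequality, it occurs at most $40K$ times with probability at least $0.95$.

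Now take the marginal $P_0$ with all labels $-1$. Choose $a$ by Lemma 3.1, and flip the labels of $x_{1,a}$ if it occurs at most $40K$ times. With probability at least $0.9-0.05-0.05$, the learner predicts $+1$ on $x_{1,a}$. Its error is then at least $\pi\ge(\ln n)/(8n)$. □

## 3.4 Discussion

Theorem 3.1 explains why Step 2 of Algorithm 2.1 searches over all votes. On the hard instance, the useful third voter has training error well above the minimum.

Theorem 3.2 concerns the adaptive label noise of [BEK02]. It marks the limit of the notion of favorable bias. Any number of labels may be moved toward $h^*$ without changing the optimal rate. A constant number moved away from $h^*$ already brings back the logarithm of ERM, for any learner that is optimal without them.

# Appendix A. Deviation Bounds

## A.1 Deviations in a Small Region

In this section, $\#A$ counts the points of an iid sample of size $m$ from $P$ that lie in $A$. The family $\mathcal A$ has VC dimension at most $d'$, where $d'\ge1$.

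We use the following theorem of Li, Long, and Srinivasan [LLS01], in which $c_0$ is a universal constant. Let $p\in(0,1]$, $\alpha\in(0,1)$ and $s\ge1$ satisfy $m\alpha^2p\ge c_0(d'\ln(e/p)+s)$. Then, with probability at least $1-e^{-s}$,

$$|mP(A)-\#A|\le\alpha\,(mP(A)+\#A+mp)\qquad\text{for all }A\in\mathcal A.\tag{A.1}$$

**Lemma A.1.** *Let $W$ be a fixed set, possibly empty. Let $K\subseteq W^c$ be a region that depends on the sample only through the indices and values of the points in $W$. For $a,s\ge1$, with probability $1-O(e^{-s})$, every $A\in\mathcal A$ with $\#(A\cap K)\le a$ satisfies*

$$|mP(A\cap K)-\#(A\cap K)|\lesssim\sqrt{a\Gamma}+\Gamma,\qquad\Gamma:=d'\ln\left(e+\frac{mP(K)}{\max\{a,d'\}}\right)+s.$$

*Proof.* Since $\Gamma\ge d'$, we may assume $a\ge d'$.

First let $K$ be the whole space. If $8c_0\Gamma\ge m$, there is nothing to prove. Otherwise apply (A.1) with $mp:=\min\{m,\max\{a,8c_0\Gamma\}\}$ and $\alpha:=\sqrt{2c_0\Gamma/(mp)}\le1/2$. This is allowed because $d'\ln(e/p)+s\le2\Gamma$. If $\#A\le a$, then $\#A\le mp$, and the deviation $\Delta$ satisfies $\Delta\le\alpha(\Delta+3mp)$. Hence $\Delta\le6\alpha mp\lesssim\sqrt{a\Gamma}+\Gamma$.

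In general, we may assume $P(K)>0$. Let $m':=\#W^c$ and $m'':=\#K$. Given the points in $W$, the count $m''$ is binomial with mean $m'P(K\mid W^c)$. Two applications of Bernstein's inequality give, with probability $1-O(e^{-s})$,

$$|m''-m'P(K\mid W^c)|\lesssim\sqrt{m''s}+s,\qquad|m'P(K\mid W^c)-mP(K)|\lesssim\sqrt{mP(K)s}+s.$$

Thus $m''+s$ and $mP(K)+s$ are within constant factors of each other, and $|m''-mP(K)|\lesssim\sqrt{m''s}+s$.

Given also $m''$, the points in $K$ are iid from $P(\cdot\mid K)$. Let $y:=m''P(A\mid K)$. The first case gives $|y-\#(A\cap K)|\lesssim\sqrt{a\Gamma}+\Gamma$. Here we replaced $m''$ by $mP(K)$ inside the logarithm, using $d'\ln(1+s/a)\le s$. In particular $y\lesssim a+\Gamma$. Finally,

$$|y-mP(A\cap K)|=P(A\mid K)\,|m''-mP(K)|\lesssim\sqrt{ys}+s\lesssim\sqrt{a\Gamma}+\Gamma.\qquad\square$$

## A.2 Overlaps of Independent Lists

We use the following result of Rawal and Zhivotovskiy [RZ26, Proposition 2.2]. Let $A(\cdot)$ be a deterministic rule that maps each sample of size $m$ to a set disjoint from that sample, taken from a family of VC dimension at most $d'$, where $d'\ge1$. For independent $U,U'\sim P^m$ and every integer $q\ge1$,

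$$\big(\mathbb E\,P(A(U)\cap A(U'))^q\big)^{1/q}\le62400\,(d'+q)/m.\tag{A.2}$$

**Lemma A.2.** *There is a universal constant $c_1$ with the following property. Let $q\ge1$ be an integer, let $\mathcal A$ have VC dimension at most $q$, and let $U_1,U_2\sim P^m$ be independent. For $i=1,2$, let $\Lambda_i\subseteq\mathcal A$ be a list of at most $e^q$ sets, determined by $U_i$, each containing at most $q$ points of $U_i$. With probability at least $1-e^{-q}$,*

$$mP(A_1\cap A_2)\le c_1q\qquad\text{for all }A_1\in\Lambda_1,\ A_2\in\Lambda_2.$$

*Proof.* Attach an independent uniform tag in $[0,1]$ to each point, and replace each set $A$ by $A\times[0,1]$. The distribution is now atomless. From each set in $\Lambda_i$, delete the at most $q$ tagged points of $U_i$ that it contains. This changes no probabilities, and makes the set disjoint from its sample. The family of all sets obtainable by such deletions has at most $(er/q)^{2q}$ traces on $r\ge q$ points. Its VC dimension is therefore $O(q)$.

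Pad the lists with empty sets, and fix one position in each list. This gives two rules $A_1(U_1)$ and $A_2(U_2)$. For a $q$-tuple $x$, let $p_i(x)$ be the probability that $A_i(U_i)$ contains all entries of $x$. By Fubini's theorem, Cauchy–Schwarz and (A.2),

$$\mathbb E\,P(A_1\cap A_2)^q=\int p_1p_2\,dP^q\le\left(\int p_1^2\,dP^q\int p_2^2\,dP^q\right)^{1/2}\le(c'q/m)^q$$

for a constant $c'$. By Markov's inequality, $mP(A_1\cap A_2)>e^3c'q$ with probability at most $e^{-3q}$. Take a union bound over the at most $e^{2q}$ pairs of positions. □
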